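# On-Line Monotonic Parametric Minimum Cuts in Almost-Linear Time for Polynomially Bounded Integer Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequences of minimum cut problems in a monotonic parametric network with $N$ nodes and $M$ arcs, where each problem must be solved before the next is revealed. For $k$ parameter values in arbitrary order, the push-relabel method takes $O(N(M+k)\log(N^2/M))$ time. For polynomially bounded integer capacities, we give an exact deterministic algorithm whose total time is $(M+kN)^{1+o(1)}$, almost linear in the input. For polynomially bounded integer costs, the method also keeps a nested power-of-two lot-sizing policy optimal in almost-linear total time while ordering costs fall and holding coefficients rise. With randomization, it maintains a maximum bipartite matching under node arrivals on one side in expected total time $(N+M)^{1+o(1)}$, improving on $O(M\sqrt N)$.

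## 1 Introduction

Consider a production system on a directed acyclic graph $(V,A)$, with ordering costs $K_n>0$ and holding coefficients $g_n>0$. Taking the base period as the unit of time, the nested power-of-two problem is

$$
(P)\qquad \min\Big\{\sum_{n\in V}K_n/T_n+g_nT_n \;:\; T_{n_1}\ge T_{n_2}\ \ \forall (n_1,n_2)\in A,\quad \log_2T_n\in\mathbb Z\ \ \forall n\in V\Big\}.
$$

Huh (2002) solves its continuous relaxation within the time bound of one push-relabel computation. His cut problems come from a *monotonic parametric flow network*: as the parameter grows, capacities out of the source do not decrease, capacities into the sink do not increase, and the others are fixed. The algorithms of Gallo et al. (1989), Gusfield and Martel (1992) and Gusfield and Tardos (1994) handle $k$ parameter values on-line, in any order, in $O(N(M+k)\log(N^2/M))$ time.

A single maximum flow with polynomially bounded integer capacities now takes almost-linear time (Chen et al. 2022; see also Wice 2026). If the whole sequence is known in advance, bisection on the parameter solves it at a logarithmic extra cost. Bisection is not available on-line. The incremental algorithms of Chen et al. (2024) run in almost-linear total time, but they maintain an approximate maximum flow or test one fixed threshold. For a basic exact case, bipartite matching with nodes arriving on one side, Bosek et al. (2014) obtain $O(M\sqrt N)$. We know of no earlier almost-linear bound even for that case.

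In this paper, we show that the entire on-line sequence can be solved exactly in almost-linear time, provided the capacities are polynomially bounded integers.

- A sequence of $k$ changes, each raising one source capacity or lowering one sink capacity, takes $(N+M+k)^{1+o(1)}$ deterministic time (Theorem 4.1).
- A sequence of $k$ parameter values in any order, each with its own source and sink capacities, takes $(M+kN)^{1+o(1)}$ deterministic time (Theorem 4.2).
- An explicit maximum bipartite matching can be maintained under arrivals on one side in $(N+M)^{1+o(1)}$ expected time (Theorem 5.2).

Corollary 4.3 applies the method to (P). Unlike the push-relabel bound, our bounds are not strongly polynomial. Some restriction on the changes is to be expected, since Dahlgaard (2016) proves conditional polynomial lower bounds per update for arbitrary arc insertions.

The algorithm keeps a flow near the center of the feasible region, so that each node holds a reserve of unused capacity. New supply is taken from the local reserve, and the flow is centered again. Centering follows Chen et al. (2022) and van den Brand et al. (2023), and uses the data structure of Chen et al. (2024). Our main step, Lemma 3.3, bounds the prices of every roughly centered flow by those of a reference program whose total change is small. The reference program and the growth argument adapt ideas used to bound augmenting path lengths by Bernstein et al. (2019) and Buchbinder et al. (2024).

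## 2 Closed Sets and Reference Prices

Let $G=(V,A)$ be a directed acyclic graph with node weights $b$, and write $b(X)=\sum_{v\in X}b_v$. A set is *closed* if no arc leaves it. Unions and intersections of closed sets are closed, and $b(X\cup Y)+b(X\cap Y)=b(X)+b(Y)$. Hence there is a unique largest closed set of maximum weight, which we denote by $S(b)$. The following nesting property is standard.

**Lemma 2.1.** *If $b\le b'$, then $S(b)\subseteq S(b')$.*

*Proof.* Write $S=S(b)$ and $S'=S(b')$. Since $S\cap S'$ is closed, $b(S\setminus S')\ge0$. Thus $b'(S\cup S')\ge b'(S')$, and so $S\cup S'=S'$. □

The *on-line closure problem* is to maintain $S(b)$ and its weight, starting from the empty graph, under two operations.

- An *insertion* adds a node of nonpositive integer weight, with arcs from it to distinct existing nodes.
- A *raise* adds a positive integer to one weight.

We are given a bound $m$ on the total number of nodes, arcs and operations, and a bound $U\le m^{O(1)}$ on all $|b_v|$. We may take $m$ to be a sufficiently large power of two. Arithmetic operations have unit cost.

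We keep *accepted weights* $\beta\le b$ with $\beta(X)\le0$ for every closed $X$. The *room* at $v$ is

$$\rho(v)=\min\{-\beta(X): X\text{ closed},\ v\in X\}.$$

An inserted node has $\beta_v=b_v$. When $b_v$ is raised by $a$, we raise $\beta_v$ by $\min\{a,\rho(v)\}$. Thus $\beta$ is integral between operations.

**Lemma 2.2.** *Between operations, $S(b)=\{v:\rho(v)=0\}$, and its weight is $b(V)-\beta(V)$.*

*Proof.* Call a closed set $X$ full if $\beta(X)=0$. A union of full sets is full, so $F=\{v:\rho(v)=0\}$ is the largest one. A full set stays full under both operations, so $F$ contains every node with $\beta_v<b_v$. For closed $X$,

$$b(X)=\beta(X)+(b-\beta)(X)\le b(V)-\beta(V).$$

Equality holds for $F$, and it requires $X$ to be full. □

Fix the constants

$$\eta=m^{-4},\quad \xi=m^{-6},\quad Z=m(U+1),\quad L=\lceil\ln(m^6Z)\rceil,\quad W=17Lm.$$

Form $G'$ by adding a root $r$ and an arc $(r,v)$ for each $v\in V$. Give each arc of $G$ the coefficient $\omega_e=1$. Give $(r,v)$ the coefficient $\omega_v=16L(1+o_v)$, where $o_v$ is the out-degree of $v$. The coefficients sum to at most $W=O(m\log m)$.

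The rest of this section is used only in the analysis. Let $d_v\ge1$ be the sum of the coefficients of the arcs entering $v$ in the *final* graph $G'$. Put $\sigma(X)=\eta|X|-\beta(X)$. Here $\beta$ may be fractional, as it will be in the middle of a raise. On the current graph, define

$$\Phi=\max\Big\{\sum_{v\in V}d_v\ln(y_v/Z)\;:\;y>0,\quad y(X)\le\sigma(X)\ \text{ for all closed }X\Big\}.$$

Let $y^*$ be the maximizer, and call $q_v=d_v/y^*_v$ the *reference price* of $v$. Part (a) below is the usual description of a lexicographically optimal base (Fujishige 1980).

**Lemma 2.3.**

*(a) For every $\theta$, the set $B=\{u:q_u>\theta\}$ is closed and satisfies $y^*(B)=\sigma(B)$.*

*(b) $q_v\rho(v)\le W$ for every $v$.*

*(c) Raising $\beta_v$ by $\delta\le\rho(v)$ lowers $\Phi$ by at least $\delta q_v$, where $q_v$ is taken before the change.*

*(d) Insertions do not increase $\Phi$, and its total decrease is $O(W\log m)$.*

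*Proof.* Call a closed set tight if $y^*$ meets its constraint with equality. Unions and intersections of tight sets are tight. Every node $u$ lies in a tight set, since otherwise $y^*_u$ could be increased. Let $X_u$ be the smallest one. If $w\in X_u$, then moving a small amount from $y^*_w$ to $y^*_u$ is feasible, so $q_w\ge q_u$. Therefore $B=\bigcup_{u\in B}X_u$, which proves (a).

By optimality, every $y\ge0$ that satisfies the constraints has

$$q\cdot y\le q\cdot y^*=d(V)\le W. \tag{2.1}$$

Taking $y=\rho(v)\mathbf 1_v$ gives (b).

For (c), let $y'$ be the new maximizer. Then $y'+\delta\mathbf 1_v$ satisfies the old constraints. By concavity and (2.1), the change in $\Phi$ is at most $q\cdot(y'-y^*)\le-\delta q_v$.

An insertion preserves all old constraints. It adds a nonpositive term to the objective, because $y_v\le\sigma(V)\le Z$. Finally, $\Phi$ starts at $0$, and the feasible vector $y\equiv\eta$ shows that $\Phi\ge W\ln(\eta/Z)$ at all times. This proves (d). □

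## 3 Centering Algorithm

We use the fully dynamic minimum-ratio cycle structure of Chen et al. (2024), together with the dynamic trees in which it stores its flow. We state only the case in which each gradient is minus the length. Circulations may have entries of either sign, and $\|\Delta\|=\sum_e\ell_e|\Delta_e|$.

**Theorem 3.1 (Chen et al. 2024).** *There is $\kappa=m^{-o(1)}$, $\kappa\le1$, such that the following holds for any $\varepsilon,\Gamma\in(0,1]$ of size $m^{-o(1)}$. A deterministic data structure maintains a circulation, initially zero, on a directed graph with $O(m)$ nodes and arcs and with lengths $\ell_e$ between $m^{-O(1)}$ and $m^{O(1)}$. It supports inserting an arc, resetting a length, reading the circulation on one arc, and a* step*. A step either*

1. *certifies that $\ell\cdot\Delta\le\|\Delta\|/4$ for every circulation $\Delta$, or*
2. *adds a circulation $\Delta$ with $\ell\cdot\Delta=\Gamma\ge\kappa\|\Delta\|$, and reports a set of arcs.*

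*On every unreported arc, the circulation is within $\varepsilon/\ell_e$ of its value when the arc was last inserted, reset or reported. The number of reports is $m^{o(1)}$ per step, amortized. Any $j$ operations take $(m+j)m^{o(1)}$ time.*

Take $\varepsilon=\kappa/20$ and $\Gamma=\kappa\varepsilon$. The algorithm maintains a strictly positive flow $f$ on $G'$ with

$$\text{outflow}(v)-\text{inflow}(v)=\beta_v-\eta\qquad\forall\, v\in V. \tag{3.1}$$

It is stored as an explicit vector plus the circulation of Theorem 3.1. We call $z_v=f_{(r,v)}$ the *reserve* of $v$. By (3.1), the net inflow to any $X\subseteq V$ is $\sigma(X)$. Since $G'$ is acyclic and the total demand is at most $Z$, every $f_e\le Z$.

Define

$$\psi(x)=\ln x-\xi/x,\qquad \Psi=\sum_e\omega_e\psi(f_e).$$

To *refresh* an arc is to record $\bar f_e=f_e$ and set $\ell_e=\omega_e\psi'(\bar f_e)$. We refresh an arc whenever it is inserted, reported or changed explicitly. Because $\ell_e\ge1/\bar f_e$, we have $|f_e-\bar f_e|\le\varepsilon\bar f_e$ before every step. To *center* is to take steps until outcome 1 occurs.

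**Lemma 3.2.** *Each step with outcome 2 keeps $f$ positive and increases $\Psi$ by at least $\Gamma/2$. After centering, there are prices $p$ with $p_r=0$ such that every arc $e=(u,w)$ of $G'$ satisfies*

$$\omega_e/2\le f_e\,(p_w-p_u)\le4\omega_e,\qquad f_e\ge\xi,\qquad 0<p_w\le 1/(2\xi). \tag{3.2}$$

*In such a state, lowering $z_v$ by $\delta\le z_v/2$ lowers $\Psi$ by at most $8\delta p_v$.*

*Proof.* A step has $\|\Delta\|\le\Gamma/\kappa=\varepsilon$. Along it, $f_e/\bar f_e$ stays within $1\pm2\varepsilon$, so $\omega_e\psi'(f_e)/\ell_e$ stays within $1\pm5\varepsilon$. The gain is therefore at least $\Gamma-5\varepsilon\Gamma/\kappa\ge\Gamma/2$.

After outcome 1, the difference constraints $\frac34\ell_e\le p_w-p_u\le\frac54\ell_e$ have no negative cycle. Indeed, a cycle with signed incidence vector $\Delta$ has length $\ell\cdot\Delta+\|\Delta\|/4\ge0$. A solution with $p_r=0$ satisfies

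$$\tfrac12\omega_e\psi'(f_e)\le p_w-p_u\le2\omega_e\psi'(f_e). \tag{3.3}$$

Prices thus increase along arcs, and $\{v:p_v\ge\theta\}$ is closed for each $\theta>0$.

Let $P=\max_vp_v$. Since $x\psi'(x)=1+\xi/x$, (3.3) gives $f_e\ge1/(2P)$. Integrating over the level sets of $p$ gives $\sum_vp_v\beta_v\le0$. Hence, by (3.1) and (3.3),

$$\eta P\le\sum_vp_v(\eta-\beta_v)=\sum_{e=(u,w)}f_e(p_w-p_u)\le2W(1+2\xi P).$$

As $\xi\le\eta/(8W)$, we obtain $P\le4W/\eta\le1/(2\xi)$, and so $f_e\ge\xi$. Now (3.3) implies (3.2).

The last assertion follows from $\omega_v\psi'(z_v/2)\le4\omega_v\psi'(z_v)\le8p_v$. □

The next lemma compares these prices with the reference prices, node by node.

**Lemma 3.3.** *After centering, every node $v$ satisfies $p_v\le4(1+\ln W)\,q_v$. Consequently,*

$$\rho(v)/m^2\le z_v\le\rho(v)+m^{-3}. \tag{3.4}$$

*Proof.* Let $B=\{u:q_u>q_v\}$. For $\theta>0$, let $X_\theta=\{u\in V\setminus B:p_u\ge\theta\}$. The set $X_\theta\cup B$ is closed, so Lemma 2.3(a) gives

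$$\sigma(X_\theta)=\sigma(X_\theta\cup B)-\sigma(B)\ge y^*(X_\theta)\ge d(X_\theta)/q_v .$$

The left side is at most the flow on the arcs entering $X_\theta$. None of these arcs starts in $B$, because $B$ is closed. Each of them therefore starts at a node of price below $\theta$. Thus

$$d(X_\theta)\le q_v\sum_{e=(u,w):\ w\notin B,\ p_u<\theta\le p_w}f_e .$$

Put $D(\alpha)=\int_\alpha^\infty d(X_\theta)\,d\theta$. When we integrate the last inequality over $\theta\ge\alpha$, only arcs with head in $X_\alpha$ contribute. Each contributes at most $f_e(p_w-p_u)\le4\omega_e$. Hence

$$D(\alpha)\le4q_v\,d(X_\alpha).$$

In particular, $D(0)\le4q_vW$. Since $D'(\alpha)=-d(X_\alpha)$ almost everywhere, it follows that

$$D(\alpha)\le4q_vW\exp\big(-\alpha/(4q_v)\big).$$

On the other hand, $v\in X_\theta$ for $\theta\le p_v$, so $D(\alpha)\ge p_v-\alpha$. Taking $\alpha=4q_v\ln W$ proves the first claim.

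By (3.2) and Lemma 2.3(b),

$$z_v\ge\frac1{2p_v}\ge\frac{\rho(v)}{8W(1+\ln W)}\ge\frac{\rho(v)}{m^2}.$$

For the upper bound, let $X$ be a closed set attaining $\rho(v)$. No flow leaves $X$, so $z_v\le\sigma(X)\le\rho(v)+m\eta$. □

We now describe the two operations. Both preserve (3.1).

*Insertion of $v$.* Put flow $\xi/2$ on each new arc $(v,w)$, and lower $z_w$ by $\xi/2$. Set $z_v=\eta-\beta_v+o_v\xi/2$. Then center.

*Raise of $b_v$ by $a$.* Set the target $\hat\beta=\beta_v+a$. While $\beta_v<\hat\beta$, perform the following round.

1. If $z_v<2m^{-3}$, replace $\hat\beta$ by $\lceil\beta_v\rceil$.
2. Let $\delta$ be the smaller of $\hat\beta-\beta_v$ and the largest integer power of two not exceeding $z_v/2$.
3. Add $\delta$ to $\beta_v$, subtract $\delta$ from $z_v$, and center.

**Theorem 3.4.** *For integer weights bounded by $m^{O(1)}$, the algorithm solves the on-line closure problem deterministically in $m^{1+o(1)}$ total time. After each operation, it lists the nodes that have joined $S(b)$.*

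*Proof.* During a raise, $\beta_v+\rho(v)$ is a constant integer. If $z_v\ge2m^{-3}$, then (3.4) gives $\delta\le z_v/2\le\rho(v)$. Otherwise it gives $\rho(v)<1$, so the constant equals $\lceil\beta_v\rceil$, which becomes the target. Thus no round exceeds the room, and the raise accepts exactly the amount prescribed in Section 2.

Between operations the room is an integer. By Lemma 2.2 and (3.4), $z_v\le m^{-3}$ on $S(b)$ and $z_v\ge m^{-2}$ elsewhere. The recorded value $\bar f_{(r,v)}$ distinguishes these cases. To update $S(b)$, it therefore suffices to inspect the root arcs refreshed during the operation.

By Lemmas 3.3 and 2.3(c,d), summing over all rounds of all raises gives

$$\sum\delta\,p_v\le4(1+\ln W)\sum\delta\,q_v=O(W\log^2m). \tag{3.5}$$

Every round except the last of a raise has $\delta>z_v/4$, and hence $\delta p_v\ge1/8$. There are thus $O(W\log^2m)$ rounds.

We next bound the number of steps. By Lemma 3.2 and (3.5), the explicit changes in the rounds lower $\Psi$ by $O(W\log^2m)$ in total. In an insertion, each new arc $e$ of $G'$ contributes at least $-O(\omega_e\log m)$, and each reduction of an old reserve costs at most $8(\xi/2)p_w\le2$. Since $\Psi$ starts at $0$ and never exceeds $W\ln Z$, there are $O(W\log^2m/\Gamma)=m^{1+o(1)}$ steps.

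It remains to check the range of the lengths. At the start of each centering, all flows are at least $\xi/2$, so $\Psi\ge-O(W\log m)$. Centering only increases $\Psi$, and all flows are at most $Z$. Hence $\xi/f_e=O(W\log m)$ throughout, and the lengths stay in the range required by Theorem 3.1. That theorem gives the running time. □

## 4 Monotonic Parametric Flow Network

Consider a network with source $s$, sink $t$, $N$ nodes and $M$ arcs, which need not be acyclic. In this section, the length $k\ge1$ of the sequence, or a bound on it, is given in advance.

We use a standard reduction to closed sets. Give each node $u\ne s,t$ the weight

$$b_u=c(s,u)-c(u,t)-\sum_{w\ne s,t}c(u,w).$$

Replace each internal arc $(u,w)$ by a new node of weight $c(u,w)\ge0$, with arcs to $u$ and to $w$. The resulting graph is acyclic. For a set $X$ of original nodes, the heaviest closed set whose original nodes are $X$ has weight equal to the total source capacity minus the capacity of the cut $\{s\}\cup X$. Thus $S(b)$ gives a minimum cut and its value. Raising a source capacity or lowering a sink capacity is a single raise, and Theorem 3.4 yields the following.

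**Theorem 4.1.** *Suppose $k$ changes arrive on-line, each raising one source capacity or lowering one sink capacity. If all capacities are integers bounded by a polynomial in $N+M+k$, then a minimum cut and its exact value can be maintained deterministically in $(N+M+k)^{1+o(1)}$ total time.*

For parameter values in arbitrary order, we run a forward and a reverse computation side by side, and start afresh only on the smaller part of the cut. This device comes from Gallo et al. (1989), Gusfield and Martel (1992) and Gusfield and Tardos (1994).

**Theorem 4.2.** *In a monotonic parametric flow network, suppose $k$ parameter values arrive on-line in any order, each together with its source and sink capacities. If all capacities are integers bounded by a polynomial in $M+kN$, then the $k$ minimum cuts can be computed deterministically in $(M+kN)^{1+o(1)}$ total time.*

*Proof.* Apply the reduction, and let the resulting graph $G$ have $n$ nodes. Replace each weight $b_v$ by $(n+1)b_v+1$. For each parameter value $\lambda$, the maximum-weight closed set $S_\lambda$ is now unique, and it grows with $\lambda$ by Lemma 2.1. At most $N$ weights depend on $\lambda$. Let $U\ge1$ bound the absolute values of the weights.

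The values seen so far divide the parameter line into intervals. An interval $(\lambda_1,\lambda_2)$ has the *layer* $X=S_{\lambda_2}\setminus S_{\lambda_1}$, where $S_{-\infty}=\emptyset$ and $S_{+\infty}$ contains all nodes. The closed sets of the induced graph $G[X]$ correspond to the closed sets of $G$ between $S_{\lambda_1}$ and $S_{\lambda_2}$. So, for $\lambda$ in the interval, $S_\lambda\cap X$ is the unique optimum in $G[X]$. The *size* of $X$ is $\sum_{v\in X}(1+\deg_Gv)$.

We run two instances of Theorem 3.4, each on a growing disjoint union of graphs. To give a layer $H$ *fresh copies*, we insert $G[H]$ into the forward instance and its reversal into the reverse instance, with all weights $-U$. Each interval $(\lambda_1,\lambda_2)$ owns the copies of the layer $H$ of some present or former interval containing it. We maintain two invariants.

- The forward copy has weights at most $b(\lambda)$ for all $\lambda$ in the interval, and its optimal set is $H\cap S_{\lambda_1}$.
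- The reverse copy has weights at most $-b(\lambda)$ for all such $\lambda$, and its optimal set is $H\setminus S_{\lambda_2}$.

Initially, the only layer receives fresh copies.

When a new value $\lambda$ falls in $(\lambda_1,\lambda_2)$, we raise the forward copy to $b(\lambda)$ and the reverse copy to $-b(\lambda)$. We alternate machine instructions between the two computations and log all writes to memory. The first would list $X_1=S_\lambda\setminus S_{\lambda_1}$, and the second would list $X_2=S_{\lambda_2}\setminus S_\lambda$. As soon as either finishes, we know both sizes.

Suppose the size of $X_1$ is at most that of $X_2$; the other case is symmetric. We complete the forward computation and undo the reverse one. The interval $(\lambda,\lambda_2)$ inherits both copies, and $(\lambda_1,\lambda)$ receives fresh copies of $X_1$. The invariants are preserved. The cut for $\lambda$ is obtained from the stored cut for $\lambda_1$ in $O(N)$ further time.

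An undone computation runs for at most one instruction more than the computation that is kept. It therefore suffices to count the kept computations, which form one legal sequence of operations in each instance. Whenever a node receives fresh copies after the first time, the size of its layer has at least halved. Hence all copies together have size $O((N+M)\log(N+M))$. A constant weight is raised at most once per copy, and each parameter value causes at most $N$ other raises. Theorem 3.4 applies with $m=O((N+M)\log(N+M)+kN)$. □

We now return to lot sizing, with setup reductions and demand growth revealed over time.

**Corollary 4.3.** *Suppose (P), on $N$ stages and $M$ arcs, undergoes $k$ on-line changes, each lowering one $K_n$ or raising one $g_n$. If these coefficients are always positive integers bounded by a polynomial in $N+M+k$, then an optimal solution can be maintained deterministically in $(N+M+k)^{1+o(1)}$ total time.*

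*Proof.* Let $2^J$ bound the coefficients, with $J=O(\log(N+M+k))$. Moving $T_n$ from $2^j$ to $2^{j+1}$ changes its cost by

$$b^j_n=g_n2^j-K_n2^{-j-1}.$$

This is positive for $j\ge J$ and negative for $j<-J$. Truncating all exponents to $[-J,J]$ preserves feasibility, so we may restrict them to that range.

Feasible solutions then correspond to nested closed sets $X_j=\{n:T_n\le2^j\}$, $-J\le j<J$. The cost is a constant minus $\sum_jb^j(X_j)$. Since $b^j$ increases with $j$, the sets $S(b^j)$ are nested by Lemma 2.1, and they define an optimal solution. The weights $2^{J+1}b^j$ are polynomially bounded integers, and each change raises one weight for each $j$. Apply Theorem 3.4 to each $j$. □

## 5 Bipartite Matching with Arriving Clients

In this section, *clients* arrive one at a time, each with its edges to *servers*. We insert each server with weight $-1$. An arriving client $v$ is inserted with weight $0$ and with arcs to its servers, and is then raised to $1$. We keep a matching, with incidence vector $x$, that covers exactly the clients with $\beta_v=1$.

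Suppose $\rho(v)=0$ just after the insertion. Then $v$ lies in a closed set whose servers are all matched to clients of that set. No augmenting path starts at $v$, and the matching is still maximum. If instead $\rho(v)\ge1$, we find an augmenting path before performing the raise. We use a random walk guided by the fractional flow, as Goel et al. (2013) do in regular graphs. Here the reserves make the walk short from a prescribed starting node.

**Lemma 5.1.** *Suppose the client $v$ has just been inserted and $\rho(v)\ge1$. An augmenting path from $v$ can be found with $O(L(1+p_v))$ moves of a random walk in expectation.*

*Proof.* Give each arc $e$ of $G$ the *mass* $|f_e-x_e|$, and reverse it if $f_e<x_e$. Only matching arcs are reversed. Let $O_u$ and $I_u$ be the total mass leaving and entering $u$. The walk starts at $u_0=v$ and chooses each outgoing arc with probability proportional to its mass. A client can be entered only from its mate. So, if the walk reaches an unmatched server, erasing its loops gives an augmenting path.

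By (3.1), $O_u-I_u=z_u-\eta$ unless $u$ is an unmatched server. Call $u$ *good* if it is not an unmatched server and $z_u\ge2\eta$. The node $v$ is good by (3.4). For good $u$, put $h_u=1-I_u/O_u\in(0,1]$. By (3.2),

$$h_u\ge\frac{z_u}{2O_u},\qquad h_up_u\ge\frac{\omega_u}{4O_u}=\frac{4L(1+o_u)}{O_u}. \tag{5.1}$$

Let $H_j=\sum_{i<j}h_{u_i}$. Let $\tau$ be the first $j$ at which $u_j$ is not good or $H_j\ge L$. Then $H_j\le2L$ for $j\le\tau$.

*The walk rarely stops because $H_j\ge L$.* Write $\mu(u,w)$ for the mass of an arc. The probability of the initial segment $u_0,\dots,u_j$ is

$$\frac{I_{u_j}}{O_v}\;\prod_{i=1}^{j-1}(1-h_{u_i})\;\prod_{i=1}^{j}\frac{\mu(u_{i-1},u_i)}{I_{u_i}} .$$

If $H_j\ge L$, the first product is at most $e^{1-L}$. The second product is the probability that a backward walk from $u_j$ traces the segment. No arc enters $v$, so a backward walk ends on reaching $v$. For a fixed last node, the second products therefore sum to at most $1$ over all segments of all lengths. Since $\sum_uI_u\le mZ$ and $O_v\ge\eta$, the probability of stopping in this way is at most $e^{1-L}mZ/\eta\le e/m$.

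*Prices along the walk stay small.* Reversed arcs lower the price. By (3.2) and (5.1), a move from a good node $u$ raises the expected price by at most $4o_u/O_u\le h_up_u/L$. Set $Y_j=p_{u_j}e^{-2H_j/L}$. For $j<\tau$ and $h=h_{u_j}$,

$$\mathbb E[Y_{j+1}\mid u_0,\dots,u_j]\le Y_j(1+h/L)e^{-2h/L}\le Y_j\big(1-h/(2L)\big).$$

Summing these inequalities and using $Y_j\ge e^{-4}p_{u_j}$ gives

$$\mathbb E\sum_{j<\tau}h_{u_j}p_{u_j}\le2e^4Lp_v. \tag{5.2}$$

*The walk is short.* A server has $O_u\le1$, and a client has $I_u\le1$. Hence $O_u\le1+z_u$ at every good node. By (5.1), $h_u\ge1/4$ if $z_u\ge1$, and $h_up_u\ge1$ otherwise. Thus $4h_u+h_up_u\ge1$, and (5.2) gives

$$\mathbb E\,\tau\le8L+2e^4Lp_v .$$

Optional stopping for the nonnegative supermartingale $Y_{j\wedge\tau}$ also gives $\mathbb E\,p_{u_\tau}\le e^4p_v$. A node with $z_u<2\eta$ has $p_u\ge1/\eta$, while $p_v\le m^2$ by Lemmas 3.3 and 2.3(b). So the walk stops at such a node with probability at most $e^4/m^2$.

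The algorithm abandons a walk when it meets a node with $z_u<2\eta$ that is not an unmatched server, or after $CL(1+\omega_v/z_v)$ moves, where $C$ is a large constant. By (3.2), this limit is $\Theta(L(1+p_v))$. By the bounds above and Markov's inequality, each trial reaches an unmatched server with probability at least $1/2$. We repeat until a trial succeeds. □

**Theorem 5.2.** *Suppose the nodes on one side of a bipartite graph arrive on-line with their edges, and the final graph has $N$ nodes and $M$ edges. A randomized algorithm maintains an explicit maximum matching after every arrival in $(N+M)^{1+o(1)}$ expected total time. It is always correct, and arrivals may depend on its earlier output.*

*Proof.* Assume first that a bound $m=O(N+M)$ is known. A move from a good server goes to its mate. At each client, we store the values $\bar f_e$ of its arcs in a balanced tree. To move from a client, we read the flow on its matching arc, if it has one. We then propose that arc with mass $\max\{f_e-1,0\}$, and each other arc with mass $2\bar f_e$. A proposed matching arc is always accepted. Any other proposed arc is accepted with probability $f_e/(2\bar f_e)\in[0.4,1]$. This samples the walk exactly, with $O(1)$ expected reads and tree operations per move.

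For each client that is accepted, the following unit raise lowers $\Phi$ by at least $q_v$, by Lemma 2.3(c). Lemmas 3.3 and 2.3(d) then bound the sum of the prices $p_v$ in Lemma 5.1 by $O(W\log^2m)$. This bound holds for every arrival sequence, and Lemma 5.1 holds conditionally on every history. The expected number of moves is therefore $O(LW\log^2m)$. Theorems 3.1 and 3.4 give expected total time $m^{1+o(1)}$.

If $m$ is unknown, we double a guess whenever it is exceeded and replay the closure operations. The accepted weights depend only on those operations, so the current matching can be kept. The running times for the successive guesses sum to $(N+M)^{1+o(1)}$. □
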